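\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{\mathcal{H}_s}

\begin{document}

\title{Sharp Convergence Guarantees for Unitary Transform Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary sparsifying transform can be learned by alternating between hard thresholding and a Procrustes update. Existing recovery guarantees for this method need every support to be identified at the first iteration, which confines the initial error to $O(1/\sqrt s)$ for $s$-sparse signals in $\mathbb{R}^n$. We give an analysis that tolerates support errors. For random coefficients bounded away from zero, $O(n+(n/s)\log n)$ signals suffice for linear convergence from a Frobenius ball of constant radius, with contraction factor arbitrarily close to $(s-1)/(n-1)$. The sample size and the radius have optimal order, and the factor is exact. For random signs and small $s/n$, the radius can be taken arbitrarily close to $\sqrt{4-2\sqrt2}$, which cannot be exceeded. For Gaussian coefficients we obtain a radius of the optimal order $1/s$. We also prove convergence when each row of the initial transform has error $O(1/\sqrt{\log n})$, and we find the exact local rate for deterministic data.

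\medskip\noindent
Keywords: Transform learning, Dictionary learning, Alternating minimization, Convergence radius, Sample complexity.
\end{abstract}

\section{Introduction}

Many methods for denoising and image reconstruction rely on a basis in which the signals are sparse, and they often improve when that basis is learned from data. Unitary models are attractive for this purpose because both steps of the usual learning algorithm have closed forms. This paper determines how many training signals that algorithm needs, how far from the generating model it may start, and how fast it converges.

\subsection{Background}

Alternating algorithms for transform learning were shown to converge to local minimizers of their objectives in~\cite{RB}. Ravishankar, Ma and Needell~\cite{RMN} proved that the unitary version recovers the generating transform at a linear rate, under a spectral condition on the coefficient matrix. For $N$ random $s$-sparse signals in $\mathbb{R}^n$, they verified the condition as $N\to\infty$ and obtained the limiting contraction factor $\sqrt{(s-1)/(n-1)}$. Their convergence radius is at most $1/(2\sqrt s)$. For Gaussian coefficients with $s\ge2$, it tends to zero as $N$ grows.

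The strongest later result that we know for this iteration is due to Liang, Zhang, Fattahi and Zhang~\cite[Theorem~1]{LZFZ}. They use a fixed threshold, Bernoulli supports of density $\theta<1/2$, and coefficients bounded away from zero. With $N\gtrsim n/\theta^2$ signals they obtain the factor $0.9$ in a Frobenius ball of radius $O(1/\sqrt{\theta n})$. They conjecture that an error of $O(1/\log n)$ per atom suffices if fresh samples are drawn at every iteration. In both \cite{RMN} and \cite{LZFZ}, the radius is chosen so that thresholding makes no support error.

Atom-wise radii of inverse logarithmic size are known for other alternating methods, which also handle overcomplete dictionaries~\cite{AGMM,Sch,RS}. Those analyses use fresh samples and sublinear sparsity. D\'iaz et al.~\cite{DGLY} recently obtained statistical rates for the case $s=1$ with noise. Different algorithms achieve recovery without a good initial point~\cite{SWW,SQW,BJS,CMNPT}, at the price of lower sparsity or many more samples. For the approach through $\ell_4$ maximization, see~\cite{ZYLWM,Jin}.

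\subsection{Problem Formulation and Algorithm}

Let the columns of $P\in\mathbb{R}^{n\times N}$ be the training signals. The learning problem is
\begin{equation}
\min_{W,Z}\|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=I,\quad \|Z_{(\cdot,j)}\|_0\le s\ \ \forall j .
\end{equation}
Exact minimization over each variable in turn gives the algorithm studied in~\cite{RMN}:
\begin{equation}\label{alg}
Z^{t}=\Hs(W^{t-1}P),\qquad W^{t}=\polar(Z^{t}P^T),\qquad t=1,2,\dots
\end{equation}
Here $\Hs$ keeps $s$ entries of largest magnitude in each column, and $\polar(M)$ is a unitary $Q$ such that $M=QH$ with $H$ symmetric positive semidefinite. All matrices are real. A \emph{run} is any sequence satisfying~\eqref{alg}. Our guarantees hold for every run, so ties may be broken arbitrarily.

\subsection{Contributions}

Table~\ref{tab} compares our results with the closest earlier ones. Theorem~\ref{thm:rand} improves the sample size, the radius and the rate at the same time, and we prove matching limits for all three. Theorem~\ref{thm:sign} finds the best constant in the radius for sparse sign coefficients. Theorem~\ref{thm:row} and Remark~\ref{rem} confirm the conjecture of~\cite{LZFZ} for unitary initial points, with a larger radius. For deterministic data, Theorem~\ref{thm:det} replaces the spectral condition of~\cite{RMN} by a necessary and sufficient one, and the resulting local factor is at most the square of the earlier one. All of these results are local.

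\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
 & Density $s/n$ & Signals & Initial error & Factor\\
\hline
\cite{RMN} & $<1$ & $N\to\infty$ & $O(1/\sqrt s)$ & $\sqrt\rho$\\
\cite{LZFZ} & $<1/2$ & $n^3/s^2$ & $O(1/\sqrt s)$ & $0.9$\\
Theorem~\ref{thm:rand} & $<1$ & $N_0$ & constant & $\rho\pm\eta$\\
Theorem~\ref{thm:sign} (signs) & $\le$ small constant & $N_0$ & $<\sqrt{4-2\sqrt2}$ & $1/2$\\
Theorem~\ref{thm:row}(a) & $<1/2$ & $nN_0$ & $c/\sqrt{\log n}$ per row & $<1$\\
Theorem~\ref{thm:row}(b) (batches) & $<1/2$ & $N_0\log^3n$ & $c/\sqrt{\log n}$ per row & $<1$\\
\hline
\end{tabular}
\caption{Guarantees for coefficients bounded away from zero, with $N_0=n+(n/s)\log n$ and $\rho=(s-1)/(n-1)$. Errors are in Frobenius norm unless stated per row. Constants depend on $\eta$, on the coefficient distribution, and on the slack in the strict inequalities.}
\label{tab}
\end{table}

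\subsection{Organization}

Section~\ref{sec:conv} states the results and proves the theorems, and Section~\ref{sec:concl} lists open questions. The appendices contain the concentration estimates, the lower bounds and the extension to Bernoulli supports. For numerical experiments with~\eqref{alg} we refer to~\cite{RMN}.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Notation}

We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest Euclidean norm of a row. Also $\langle A,B\rangle=\tr A^TB$, $\sk A=(A-A^T)/2$, and $\diag A$ is the diagonal part of $A$. The matrix $D_k$ is the identity with its $k$th diagonal entry set to zero. Throughout,
\[
\theta=\frac sn,\qquad \rho=\frac{s-1}{n-1},\qquad \lambda=N\theta,\qquad N_0=n+\frac ns\log n ,
\]
so that $\lambda/(s+\log n)=N/N_0$.

The true coefficient matrix $Z^*$ has condition number $\kappa$. Its $j$th column $x_j$ has support $S_j$ and smallest nonzero magnitude $\beta_j$. The projection $\Pi$ sets to zero the entries of an $n\times N$ matrix that lie outside the support of $Z^*$. When $Z^*$ has rank $n$, define
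\begin{equation}\label{defs}
\rho_*=\max_{A=-A^T\ne0}\frac{\|\Pi(AZ^*)\|_F^2}{\|AZ^*\|_F^2},\qquad
\tau(r)^2=\sup_{0<\|v\|_2\le r}\frac{\sum_j(v^Tx_j)^2\,\one\{|v^Tx_j|\ge\beta_j/2\}}{\sum_j(v^Tx_j)^2}.
\end{equation}
If $v$ is the error in one row of the transform, the second ratio is the share of its energy that lies in entries large enough to disturb a support.

\subsection{Assumptions}

Assumptions $(A_1)$ and $(A_2)$ are always in force. The others are used where stated.
\begin{enumerate}
\item[$(A_1)$] \textbf{Exact model:} $W^*P=Z^*$ for a unitary $W^*$.
\item[$(A_2)$] \textbf{Column sparsity:} $|S_j|=s$ for every $j$, where $1\le s<n$.
\item[$(A_3)$] \textbf{Identifiability:} $Z^*$ has rank $n$ and $\rho_*<1$.
\item[$(A_4)$] \textbf{Random coefficients:} The $S_j$ are independent uniform $s$-subsets. The nonzero entries are independent copies of a variable $\xi\neq0$, independent of the supports, with $\Ex\xi=0$, $\Ex\xi^2=1$ and $\Ex\exp(\xi^2/K^2)\le2$.
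\item[$(A_5)$] \textbf{Magnitude bound:} $|\xi|\ge\gamma$ almost surely, for some $\gamma\in(0,1]$.
\end{enumerate}
The inequality $\rho_*<1$ says that no infinitesimal rotation preserves all the zeros of $Z^*$. The unit variance in $(A_4)$ costs nothing, since rescaling $P$ does not change $W^t$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$.

\subsection{Results}

\subsubsection{Main Results}

The first theorem is deterministic.

\begin{theorem}\label{thm:det}
Assume $(A_3)$ and $\|P\|_2=1$. Let $r>0$ satisfy
\[
q:=\rho_*+\sqrt2\,\tau(r)+6\kappa^2r<1 .
\]
If $W^0$ is unitary and $\|W^0-W^*\|_F\le\epsilon\le r/\kappa$, then for all $t\ge1$,
\[
\|Z^t-Z^*\|_F\le2q^{t-1}\epsilon,\qquad \kappa^{-1}\|W^t-W^*\|_F\le\|(W^t-W^*)P\|_F\le q^t\epsilon .
\]
If $W^0$ is not unitary and $\epsilon\le r/(4\kappa)$, these bounds hold for the run started at $W^1$, with $4\epsilon$ in place of $\epsilon$.
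\end{theorem}

We have $\tau(r)=0$ exactly when $r<\min_j\beta_j/(2\|x_j\|_2)$, so every small $r$ is admissible. This minimum is the quantity that limits the radius in~\cite{RMN}. Theorem~\ref{thm:det} needs only that $\tau(r)$ be small, and for random data this remains true on a much larger scale.

\begin{theorem}\label{thm:rand}
Assume $(A_4)$. Let $\eta,\gamma\in(0,1]$ satisfy $s\Pr(|\xi|<\gamma)\le c\eta^4$, and let $N\ge C\eta^{-4}N_0$. With probability at least $1-\exp(-c\eta^4\lambda)\ge1-n^{-3}$, the following holds simultaneously for all $W^t$ with $\|W^t-W^*\|_F\le c\eta\gamma$:
\[
\|W^{t+1}-W^*\|_F\le(\rho+\eta)\|W^t-W^*\|_F,\qquad
\|Z^{t+1}-Z^*\|_F\le2\|P\|_2\|W^t-W^*\|_F .
\]
If $W^t$ is unitary, as it is for $t\ge1$, then also
\begin{equation}\label{twosided}
\|(W^{t+1}-W^*)-\rho\,(W^t-W^*)\|_F\le\eta\|W^t-W^*\|_F .
\end{equation}
In particular, if $\eta<1-\rho$, every run with $\|W^0-W^*\|_F\le\epsilon\le c\eta\gamma$ satisfies $\|W^t-W^*\|_F\le(\rho+\eta)^t\epsilon$.
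\end{theorem}

Under $(A_5)$ the condition on $\gamma$ holds trivially, and the radius $c\eta\gamma$ does not involve $n$, $s$ or $N$. For Gaussian $\xi$ one may take $\gamma=c\eta^4/s$. All iterations use the same signals, and $W^0$ may depend on them.

\subsubsection{Convergence Rate and Sample Size}

By~\eqref{twosided}, each step multiplies the error by at least $\rho-\eta$, so the factor $\rho$ cannot be improved. The same is true of $\rho_*$. To compare it with~\cite{RMN}, let $\tilde D_k$ be the $N\times N$ diagonal projection onto the support of row $k$ of $Z^*$, and put $\mu=\max_k\|D_kZ^*\tilde D_k\|_2$. The main theorem of~\cite{RMN} assumes $\kappa^4\mu<1$ and gives the factor $\kappa^4\mu$ to first order.

\begin{proposition}\label{prop:rate}
Let $Z^*$ have rank $n$ and $\|P\|_2=1$. Then $\rho_*\le\kappa^2\mu^2\le(\kappa^4\mu)^2$. Moreover, there is a skew-symmetric $A\ne0$ such that, for each fixed $t$, the run from $W^0=\exp(\epsilon A)W^*$ satisfies
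\[
W^t-W^*=\rho_*^t\,\epsilon AW^*+O(\epsilon^2)\qquad(\epsilon\to0).
\]
\end{proposition}

Thus a bound $\|W^t-W^*\|_F\le C'q^t\|W^0-W^*\|_F$ on a neighborhood of $W^*$ forces $q\ge\rho_*$. For data of full rank, $(A_3)$ is therefore necessary as well as sufficient for local linear convergence. It is strictly weaker than $\kappa^4\mu<1$. Indeed, for $s\ge2$, multiplying one signal by a growing factor and renormalizing preserves $(A_3)$ and sends $\kappa^4\mu$ to infinity.

The next result shows that no method can work with $o(N_0)$ signals.

\begin{proposition}\label{prop:samples}
Assume $(A_4)$, $n\ge4$ and $N\le N_0/8$. With probability at least $1-4/\sqrt n$, every neighborhood of $W^*$ contains infinitely many unitary $W$ with $WP=Z^*$.
\end{proposition}

\subsubsection{Convergence Radius}

For sign coefficients we can identify the best constant. Put $r_*=\sqrt{4-2\sqrt2}\approx1.08$.

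\begin{theorem}\label{thm:sign}
Assume $(A_4)$ with $\xi=\pm1$. For each $\epsilon<r_*$ there are $\theta_\epsilon,C_\epsilon>0$ such that, if $s\le\theta_\epsilon n$ and $N\ge C_\epsilon N_0$, the following holds with probability at least $1-n^{-2}$. Every run from a unitary $W^0$ with $\|W^0-W^*\|_F\le\epsilon$ satisfies
\[
\|W^t-W^*\|_F\le2^{-t}\|W^0-W^*\|_F .
\]
\end{theorem}

\begin{proposition}\label{prop:radius}
Let $U_\phi$ be the rotation through the angle $\phi$ in the first two coordinates.
\begin{enumerate}
\item[(a)] For any data, some run from $U_{\pi/4}W^*$ or $U_{-\pi/4}W^*$ does not converge to $W^*$. Both points are at Frobenius distance $r_*$ from $W^*$.
\item[(b)] Assume $(A_4)$ with Gaussian $\xi$ and $N\ge CN_0$. With probability at least $3/4$, every run from every $W^0=U_\phi W^*$ satisfies $\|W^t-W^0\|_F\le23t/s$.
\end{enumerate}
\end{proposition}

Part (a) shows that $r_*$ is optimal for convergence to the specified $W^*$. It does not exclude convergence from farther away to a signed row permutation of $W^*$. By part (b), halving an error of size $\epsilon$ can take $s\epsilon/46$ iterations for Gaussian coefficients. In that case, linear convergence with constants independent of $s$ is possible only within a radius $O(1/s)$, which is the order that Theorem~\ref{thm:rand} attains.

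\subsubsection{Generalization to Row-wise Initial Errors}

A Frobenius ball of constant radius allows an error of order $1/\sqrt n$ in a typical row. With more signals, all rows may have a much larger error at once.

\begin{theorem}\label{thm:row}
Assume $(A_4)$, $(A_5)$ and $\rho\le\rho_0<1/2$, and put $q=1/(2-2\rho_0)<1$. There are $c_0,C_0,n_0>0$, depending only on $K,\gamma,\rho_0$, such that the following holds for $n\ge n_0$ and $r=c_0/\sqrt{\log n}$. Call $W^0$ admissible if it is unitary and $\|W^0-W^*\|_{2,\infty}\le r$.
\begin{enumerate}
\item[(a)] Let $N\ge C_0N_0\log n$. With probability at least $1-n^{-3}$, every run from an admissible $W^0$ with $\|W^0-W^*\|_F\le c_0r\sqrt{N/N_0}$ satisfies
\begin{equation}\label{rowconv}
\|W^t-W^*\|_F\le q^t\|W^0-W^*\|_F\qquad\text{for all }t .
\end{equation}
If $N\ge C_0nN_0$, this covers every admissible $W^0$.
\item[(b)] Fix an admissible $W^0$. Let each of the first $\lceil C_0\log n\rceil$ iterations draw a new batch of $\lceil C_0N_0\log^2n\rceil$ signals, and let all later iterations reuse the last batch. Then \eqref{rowconv} holds with probability at least $1-1/n$.
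\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
Theorems~\ref{thm:rand} and~\ref{thm:row} also hold in the setting of~\cite{LZFZ}. There, each entry belongs to the support independently with probability $\theta$, $(A_5)$ holds, $\Hs$ is replaced by thresholding at $\gamma/2$, and $N\le n^{a}$ for a fixed $a$. One sets $s=\theta n\ge1$ and $\rho=\theta$, and the constants may also depend on $a$.
\end{remark}

\subsection{Proofs of the Theorems}

Replacing $W^t$ by $W^tW^{*T}$ and $P$ by $Z^*$ maps runs to runs and preserves all the error norms above. We may therefore assume $W^*=I$ and write $X=P=Z^*$. For one step from $W=I+E$, put
\[
Z=\Hs(WX),\quad M=ZX^T=QH,\quad F=Q-I,\quad G=XX^T,\quad G_k=\sum_{j:\,k\in S_j}x_jx_j^T .
\]
Thus $E$ is the current error and $F$ is the next one. If $W$ is unitary, then
\begin{equation}\label{unit}
\sk E=\tfrac12(I+W^T)E,\qquad E-\sk E=-\tfrac12E^TE,\qquad E_{ii}=-\tfrac12\|E_{(i,\cdot)}\|_2^2 ,
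\end{equation}
and the same identities always hold for $Q$ and $F$.

\subsubsection{Supporting Lemmas}

The first lemma uses the pairing of missed and spurious indices from~\cite[Appendix~C]{RMN}. The additional observation is that every pair contains a large entry of the perturbation. Phase errors are treated in a similar spirit in phase retrieval~\cite{Wal}.

\begin{lemma}[Sparse coding step]\label{lem:code}
Let $x$ have support $S$ of size $s$ and nonzero magnitudes at least $\beta$. For any $z$, with $z_S$ its restriction to $S$,
\[
\Hs(x+z)=x+z_S+w,\qquad \|w\|_2^2\le2\sum_{(k,l)}z_l^2 ,
\]
where the sum runs over a family of disjoint pairs with $k\in S$, $l\notin S$ and $|z_k|+|z_l|\ge\beta$. Consequently $Z=X+\Pi(EX)+R$, where
\begin{equation}\label{R}
\|R\|_F^2\le2\sum_{i,j}(EX)_{ij}^2\,\one\{|(EX)_{ij}|\ge\beta_j/2\}.
\end{equation}
In particular, $\|R\|_F\le\sqrt2\,\tau(r)\|EX\|_F$ if $X$ has rank $n$ and $\|E\|_{2,\infty}\le r$.
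\end{lemma}

\begin{proof}
Let $S'$ be the selected index set, so that $w=z_{S'\setminus S}-(x+z)_{S\setminus S'}$. Match $S\setminus S'$ with $S'\setminus S$ in any way. Each pair $(k,l)$ satisfies $|x_k+z_k|\le|z_l|$. This gives both the bound on $w$ and $|z_k|+|z_l|\ge\beta$. The larger of $|z_k|$ and $|z_l|$ is at least $\beta/2$ and at least $|z_l|$, which proves~\eqref{R}. For the last claim, apply~\eqref{defs} to each row of $E$.
\end{proof}

The second lemma collects exact identities of the kind used in the perturbation theory of the polar factor~\cite{Li}.

\begin{lemma}[Operator update step]\label{lem:polar}
For every symmetric $B$,
\begin{equation}\label{ident}
\tr\big(F(B+H)F^T\big)=2\langle F,M-B\rangle,\qquad FH+M^TF=2\sk M .
\end{equation}
If $B$ is positive definite, then
\begin{equation}\label{polarF}
\|F\|_F\le\frac{2\|M-B\|_F}{\sigma_{\min}(B)+\sigma_{\min}(M)} .
\end{equation}
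\end{lemma}

\begin{proof}
Since $F^TF=-F-F^T$, we have $\tr(FBF^T)=-2\langle F,B\rangle$. Since also $F^TQ=-F$, we have $\tr(FHF^T)=-2\tr(FH)=2\langle F,M\rangle$. Adding gives the first identity, and Cauchy--Schwarz then gives~\eqref{polarF}. The second identity follows from $FH=M-H$ and $M^TF=H-M^T$.
\end{proof}

The third lemma is proved in Appendix~\ref{app:conc}. Part (b) is what keeps the sample size at $N_0$: a Lipschitz function of $(u^Tx)^2$ concentrates, uniformly in $u$, as well as the covariance matrix does.

\begin{lemma}[Concentration]\label{lem:conc}
Assume $(A_4)$. Let $s+\log n\le p\le\lambda$ and $\delta=\sqrt{p/\lambda}$. Fix a function $\varphi(x,y)$ that is $L$-Lipschitz in $y\in\mathbb{R}$ and vanishes at $y=0$. With probability at least $1-e^{-p}$, all of the following hold.
\begin{enumerate}
\item[(a)] $\|G/\lambda-I\|_2\le C\delta$, and $\|G_k/\lambda-I+(1-\rho)D_k\|_2\le C\delta$ for all $k$.
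\item[(b)] $\sum_j\varphi(x_j,(u^Tx_j)^2)\le N\,\Ex\varphi(x_1,(u^Tx_1)^2)+CL\delta\lambda$ for all unit vectors $u$.
\item[(c)] $\|X_J\|_2^2\le C_1\big(p+|J|\log(eN/|J|)\big)$ for every nonempty set $J$ of columns, where $C_1=C_1(K)$.
\end{enumerate}
\end{lemma}

Whenever we use this lemma, $\delta$ is small enough that $\lambda I/2\preceq G\preceq3\lambda I/2$. Row $k$ of $\Pi(EX)X^T$ equals $E_{(k,\cdot)}G_k$. Hence Lemmas~\ref{lem:code} and~\ref{lem:conc}(a) give, for all $E$ with $\|E\|_{2,\infty}\le r$,
\begin{equation}\label{expand}
\frac M\lambda=\frac G\lambda+\rho E+(1-\rho)\diag E+\Gamma,\qquad
\|\Gamma\|_F\le\omega\|E\|_F,\qquad \omega:=C\delta+3\tau(r).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:det}}

Put $d=\|EX\|_F$ and $d_+=\|FX\|_F$, and suppose $\kappa d\le r$. Since $\sigma_{\min}(X)=1/\kappa$, we have $\|E\|_F\le\kappa d\le r$. By Lemma~\ref{lem:code}, $\Delta=Z-X$ satisfies $\|\Delta\|_F\le2d$. Identity~\eqref{ident} with $B=G$ reads
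\[
d_+^2+\tr(FHF^T)=2\langle FX,\Delta\rangle .
\]
Dropping the trace gives $d_+\le4d$, and so $\|F\|_F\le4r$. From $H=Q^T(G+\Delta X^T)$ we get $\|H-G\|_2\le\|F\|_2+\|\Delta\|_2\le6r$. Therefore $\tr(FHF^T)\ge(1-6\kappa^2r)d_+^2$, and
\begin{equation}\label{detstep}
(1-3\kappa^2r)\,d_+^2\le\langle FX,\Delta\rangle\le\|\Pi(FX)\|_F\|\Pi(EX)\|_F+\sqrt2\,\tau(r)\,d\,d_+ .
\end{equation}
The projection $\Pi$ acts on both factors here, which is why the rate is squared.

Now let $W$ be unitary. By~\eqref{unit}, $\|(\sk E)X\|_F\le d$ and $\|(E-\sk E)X\|_F\le rd/2$. Applying the same reasoning to $F$, we obtain
\[
\|\Pi(EX)\|_F\le\min\{1,\sqrt{\rho_*}+r/2\}\,d,\qquad \|\Pi(FX)\|_F\le(\sqrt{\rho_*}+2r)\,d_+ .
\]
The product is at most $(\rho_*+3r)dd_+$. Put $a=\rho_*+3r+\sqrt2\tau(r)$ and $b=3\kappa^2r$, so that $a+b\le q<1$. Then \eqref{detstep} gives $d_+\le ad/(1-b)\le(a+b)d\le qd$.

Initially $d\le\epsilon$, and induction proves the stated bounds. The estimate $d_+\le4d$ did not use unitarity of $W$, which gives the last assertion. \qed

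\subsubsection{Proof of Theorem~\ref{thm:rand}}

Let $c$ be the constant in the statement, to be chosen small. The constants $C$ in the estimates below do not depend on it. Take $r=c\eta\gamma$ and $p=c\eta^4\lambda$, so that $\delta=\sqrt c\,\eta^2$. If $N\ge3c^{-1}\eta^{-4}N_0$, then $p\ge3(s+\log n)$.

We first bound $\tau(r)$. Let $\beta(x)$ be the smallest nonzero magnitude in $x$, and put
\[
\varphi(x,y)=\big(2y-\beta(x)^2/(4r^2)\big)_+ .
\]
For $y\ge0$ and $a>0$ we have $y\one\{y\ge a\}\le(2y-a)_+\le y^2/a$. The first inequality, applied with $u=v/\|v\|_2$ in~\eqref{defs}, gives
\[
\tau(r)^2\le\frac2\lambda\sup_{\|u\|_2=1}\sum_j\varphi(x_j,(u^Tx_j)^2).
\]
The second gives $\varphi(x,y)\le2y\one\{\beta(x)<\gamma\}+4r^2y^2/\gamma^2$.

Let $x$ be a column with support $S$, and let $y=(u^Tx)^2$. Then $\Ex[y^2\mid S]\le C\|u_S\|_2^4$, $\Pr(\beta(x)<\gamma\mid S)\le c\eta^4$ and $\Ex\|u_S\|_2^2=\theta$. Cauchy--Schwarz, conditionally on $S$, yields $\Ex\varphi(x,y)\le C\theta(\sqrt c\,\eta^2+r^2/\gamma^2)$. Lemma~\ref{lem:conc}(b) now gives $\tau(r)^2\le C\sqrt c\,\eta^2$. Hence \eqref{expand} holds with $\omega\le Cc^{1/4}\eta$. For small $c$ we have $\omega\le1$, and the bound on $Z^{t+1}$ follows from Lemma~\ref{lem:code}.

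Next let $\|E\|_F\le r$. By~\eqref{expand}, $\|M/\lambda-I\|_2\le\nu:=C\delta+2r\le1/2$. The eigenvalues of $H$ are the singular values of $M$, so $\|H/\lambda-I\|_2\le\nu$ as well. The second identity in~\eqref{ident} then gives
\[
\|F-\sk(M/\lambda)\|_F\le\nu\|F\|_F,\qquad\text{where}\quad \sk(M/\lambda)=\rho\sk E+\sk\Gamma .
\]
It follows that $\|F\|_F\le4\|E\|_F$, and then that $\|F-\rho\sk E\|_F\le(\omega+4\nu)\|E\|_F$. For unitary $W$, \eqref{unit} also gives $\|E-\sk E\|_F\le r\|E\|_F/2$. Choosing $c$ so that $\omega+4\nu+r/2\le\eta$ proves both bounds on $W^{t+1}$. The last assertion follows by induction. \qed

\subsubsection{Proof of Theorem~\ref{thm:sign}}

We show that the first step lands in the ball of Theorem~\ref{thm:rand}. We may assume $\epsilon\ge1$. Let $W$ be unitary with $\|E\|_F\le\epsilon<2$. Then $-1$ is not an eigenvalue of $W$, so the eigenvalues other than $1$ come in conjugate pairs, and $\|E\|_2^2\le\epsilon^2/2$. By~\eqref{unit},
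\[
W_{ii}\ge a:=1-\epsilon^2/4>1/\sqrt2 .
\]
Write $W=\Lambda+V$ with $\Lambda=\diag W$. Each row of $V$ has norm at most $b:=\sqrt{1-a^2}<a$. Put $h=(a-b)/2$ and $\ell=(a-h)/b>1$.

Apply Lemma~\ref{lem:code} to the sparse vector $\Lambda x_j$ and the perturbation $z=Vx_j$. Each pair has $|z_k|+|z_l|\ge a$. So either $|z_l|\ge\ell b$, or else $|z_k|>h$ and $|z_l|<1<|z_k|/h$. Summing over columns,
\begin{equation}\label{signerr}
\|Z-\Lambda X\|_F^2\le(2+4h^{-2})\|\Pi(VX)\|_F^2+4\sum_{i,j}(VX)_{ij}^2\one\{|(VX)_{ij}|\ge\ell b\}.
\end{equation}
Use Lemma~\ref{lem:conc} with $p=3(s+\log n)$ and $\varphi(y)=\frac{\ell}{\ell-1}(y-\ell)_+$, which is at least $y\one\{y\ge\ell^2\}$. Since $V$ has zero diagonal, part (a) gives $\|\Pi(VX)\|_F^2\le(\theta+C\delta)\lambda\|V\|_F^2$. Normalizing the rows of $V$ shows that the last sum in~\eqref{signerr} is at most $\|V\|_F^2\sup_{\|u\|_2=1}\sum_j\varphi((u^Tx_j)^2)$.

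To bound the mean of $\varphi$, expand $\Ex(u^Tx_1)^{2m}$ for an integer $m\ge1$. Only monomials with even exponents contribute. Those in a single coordinate contribute at most $\theta$ in total. Each of the others needs at least two given coordinates to be active, which has probability at most $\theta^2$. By Khintchine's inequality their coefficients sum to at most $(2m)^m$. Since $(y-\ell)_+\le\ell^{1-m}y^m$ for $y\ge0$,
\[
\Ex\varphi((u^Tx_1)^2)\le\theta\,\frac{\ell^{2-m}}{\ell-1}\big(1+(2m)^m\theta\big).
\]

Let $\zeta\in(0,1/5)$. Choose $m$ large, then $\theta_\epsilon$ small, and then $C_\epsilon$ large, so that $\delta$ is small. By \eqref{signerr} and Lemma~\ref{lem:conc}(a,b), we can ensure $\|G/\lambda-I\|_2\le\zeta$ and $\|Z-\Lambda X\|_F\le\zeta\sqrt\lambda\,\|E\|_F$ for all the $W$ under consideration. The matrix $B=\Lambda+G/\lambda-I$ is symmetric with $B\succeq I/2$, and
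\[
M/\lambda-B=(\Lambda-I)(G/\lambda-I)+(Z-\Lambda X)X^T/\lambda .
\]
The right side has Frobenius norm at most $3\zeta\|E\|_F$. By~\eqref{polarF} applied to $M/\lambda$, we get $\|F\|_F\le12\zeta\|E\|_F$.

For a small absolute constant $\zeta$, the first step therefore halves the error and enters the ball of Theorem~\ref{thm:rand} with $\eta=1/4$ and $\gamma=1$. With $\theta_\epsilon\le1/4$, that theorem handles the remaining steps. The total failure probability is at most $2n^{-3}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:row}}

\begin{lemma}[Invariance of the row-wise ball]\label{lem:row}
There is $\alpha=\alpha(\rho_0)\in(0,1)$ with the following property. Let $W$ be unitary with $\|E\|_{2,\infty}\le r\le\alpha$, and define $\Gamma$ by the equality in~\eqref{expand}. If
\begin{equation}\label{rowhyp}
\|G/\lambda-I\|_2\le\alpha r,\qquad\|\Gamma\|_F\le\alpha\|E\|_F,\qquad\|\Gamma\|_2\le\alpha r,
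\end{equation}
then $\|F\|_F\le q\|E\|_F$ and $\|F\|_{2,\infty}\le r$.
\end{lemma}

\begin{proof}
By~\eqref{unit}, $\|\diag E\|_2\le\alpha r$ and $\|\diag E\|_F\le\alpha\|E\|_F$. The matrix $A=(1-\rho)I+\rho W$ thus satisfies $\|M/\lambda-A\|_2\le3\alpha r$, and $\sigma_{\min}(A)\ge1-2\rho_0$. By~\eqref{polarF} with $B=G$,
\[
\|F\|_F\le\frac{\rho_0+2\alpha}{1-\rho_0-2\alpha}\|E\|_F ,
\]
and the factor is at most $q$ for small $\alpha$.

For the rows we use Li's bound~\cite{Li}: nonsingular square matrices $A,A'$ satisfy
\[
\|\polar A-\polar A'\|_2\le\frac{2\|A-A'\|_2}{\sigma_{\min}(A)+\sigma_{\min}(A')} .
\]
For small $\alpha$ it gives $\|Q-\polar A\|_2\le6\alpha r/(1-2\rho_0)$.

The matrices $W$ and $\polar A$ are diagonal in a common complex orthonormal basis. An eigenvalue $z$ of $W$ corresponds to $w/|w|$, where $w=1-\rho+\rho z$. Writing $w=|w|e^{i\phi}$, we have
\[
|w-1|^2=(|w|-1)^2+4|w|\sin^2(\phi/2)\ge(1+|w|)^2\sin^2(\phi/2).
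\]
Hence $|e^{i\phi}-1|\le2|w-1|/(1+|w|)\le\rho|z-1|/(1-\rho)$. So each row of $\polar A-I$ has norm at most $\rho/(1-\rho)$ times that of the same row of $E$. Altogether, for small $\alpha$,
\[
\|F\|_{2,\infty}\le\Big(\frac{\rho_0}{1-\rho_0}+\frac{6\alpha}{1-2\rho_0}\Big)r\le r .\qedhere
\]
\end{proof}

It remains to verify~\eqref{rowhyp}. We use Lemma~\ref{lem:conc} with $p=3(s+\log n)$, so that $\delta=\sqrt{3N_0/N}$. We choose $c_0$ small, then $C_0$ large, and then $n_0$ large.

\medskip\noindent\emph{Part (a).}
We need a sharper bound on $\tau(r)$, and we obtain it by the argument used for large coefficients in covariance estimation~\cite{ALPT}. Let $0<\|v\|_2\le r$, and suppose $J=\{j:|v^Tx_j|\ge\gamma/2\}$ has size $m\ge1$. Put $y=\sum_{j\in J}(v^Tx_j)^2/\|v\|_2^2$, so that
\[
m\gamma^2/(4r^2)\le y\le\|X_J\|_2^2 .
\]
For every real $\ell$ we have $m\log(eN/m)\le m\ell+Ne^{-\ell}$. Take $\ell=\gamma^2/(8C_1r^2)$, which is at least $4\log n$ for small $c_0$. Then $C_1m\ell\le y/2$, and Lemma~\ref{lem:conc}(c) gives $y\le2C_1(p+Nn^{-4})$. Since $\beta_j\ge\gamma$, it follows that $\tau(r)^2\le4C_1(\delta^2+n^{-3})$. Hence
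\[
\omega\le C\big(\sqrt{N_0/N}+n^{-3/2}\big).
\]

The first two conditions in~\eqref{rowhyp} now follow from $N\ge C_0N_0\log n$. If $\|E\|_F\le c_0r\sqrt{N/N_0}$, then, using also $\|E\|_F\le r\sqrt n$,
\[
\|\Gamma\|_2\le\omega\|E\|_F\le C(c_0+1/n)\,r\le\alpha r .
\]
By Lemma~\ref{lem:row}, the next iterate satisfies both conditions on the error again, and \eqref{rowconv} follows by induction. If $N\ge c_0^{-2}nN_0$, the Frobenius condition is implied by $\|E\|_F\le r\sqrt n$.

\medskip\noindent\emph{Part (b).}
Let $N$ denote the batch size, so that $N\le n^2$ for $n\ge n_0$. Condition on the earlier batches and suppose the current $W$ is admissible. Then $E$ is fixed and $\|E\|_2\le2$. The first two conditions in~\eqref{rowhyp} hold as before, so only the third needs proof.

Given the supports, each entry of $EX$ is sub-Gaussian with parameter $Cr$. For small $c_0$, a union bound and~\eqref{R} show that $R=0$ except with probability $n^{-7}$. In that case
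\[
\lambda\Gamma=\sum_j(Y_j-\Ex Y_j),\qquad Y_j=\Pi_jEx_jx_j^T,
\]
where $\Pi_j$ is the coordinate projection onto $S_j$. Since $\Ex\exp(\|x_j\|_2^2/K^2)\le2^s$, there is $b=C(s+\log n)$ with $\Pr(\|x_j\|_2^2>b)\le n^{-20}$. Put $\tilde Y_j=Y_j\one\{\|x_j\|_2^2\le b\}$. Then $\|\tilde Y_j\|_2\le2b$, and $\|\Ex(Y_j-\tilde Y_j)\|_2\le Cn^{-9}$ by Cauchy--Schwarz. Moreover,
\[
\Ex\tilde Y_j^T\tilde Y_j\preceq4b\,\Ex x_jx_j^T=4b\theta I,\qquad
\Ex\tilde Y_j\tilde Y_j^T\preceq b\,\Ex\,\Pi_jE\Pi_jE^T\Pi_j\preceq4b\theta I .
\]
The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} therefore gives
\[
\Pr\Big(\Big\|\sum_j(\tilde Y_j-\Ex\tilde Y_j)\Big\|_2\ge y\Big)\le2n\exp\Big(-\frac{y^2/2}{4b\lambda+4by/3}\Big).
\]
So, except with probability $n^{-3}$, we have $\|\Gamma\|_2\le C\sqrt{N_0\log n/N}+Cn^{-8}\le\alpha r$.

Thus each step with a new batch satisfies the conclusion of Lemma~\ref{lem:row}, except with probability $2n^{-3}$. After $t_0=\lceil C_0\log n\rceil$ such steps, the iterate is admissible and has Frobenius error at most $q^{t_0}r\sqrt n\le c_0r$. Part (a) holds for all initial points at once, so it applies to the last batch from then on. A union bound completes the proof. \qed

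\section{Conclusion}\label{sec:concl}

Alternating minimization for unitary transform learning does not need correct supports in order to contract. It is enough that the support errors carry a small share of the error energy. This gives convergence at the exact rate $(s-1)/(n-1)$, from a ball of optimal order, with the smallest possible order of training signals.

Three questions remain open. We do not know whether the row-wise radius can be reached with nearly $N_0$ signals and no fresh batches. We have not treated noise. Finally, the convergence from generic initial points observed in~\cite{RMN} is not explained by our analysis.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Since $e^p\ge3$, it suffices to show that each part fails with probability at most $e^{-2p}$. For a random matrix $Y$, write $\|Y\|_{L^p}=(\Ex\|Y\|_2^p)^{1/p}$.

\medskip\noindent\emph{Part (a).}
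We use the following bound of Cai, Han and Zhang~\cite[Lemmas~2.4 and~2.6, combined in (2.9)]{CHZ}. Let $Y$ have $n$ rows and independent $\mathcal N(0,\sigma_{ij}^2)$ entries with $\max\sigma_{ij}=1$. Put $\sigma_C^2=\max_j\sum_i\sigma_{ij}^2$ and $\sigma_R^2=\max_i\sum_j\sigma_{ij}^2$. Then for every integer $m\ge1$,
\begin{equation}\label{chz}
\|YY^T-\Ex YY^T\|_{L^{2m}}\le(2n)^{1/(2m)}\big(2\sigma_C\sigma_R+\sigma_C^2+10(\sigma_C+\sigma_R)\sqrt m+24m\big).
\end{equation}
We also use the standard fact that $\Ex f(\xi)\le\Ex f(Cg)$ for convex $f$ and standard normal $g$.\footnote{Let $\xi'$ be an independent copy of $\xi$ and $\chi$ an independent fair $\{0,1\}$ variable. Jensen's inequality gives $\Ex f(\xi)\le\Ex f(2\chi(\xi-\xi'))$. The last variable is symmetric, and its modulus is stochastically dominated by $C|g|$. Finally, $f(y)+f(-y)$ is nondecreasing in $|y|$.}

Let $G'$ be one of $G,G_1,\dots,G_n$, and condition on the supports. Let $\bar m$ be the largest number of nonzeros in a row of $X$. The off-diagonal part of $G'$ is affine in each nonzero entry of $X$ separately, so the $p$th power of its norm is convex in each. We may therefore replace these entries by Gaussians one at a time, at the cost of one constant factor in the $L^p$ norm. Removing the diagonal of a matrix at most doubles its norm. So \eqref{chz}, with $m=\lceil p\rceil$, $\sigma_C^2\le s\le p$ and $\sigma_R^2\le\bar m$, bounds the conditional $L^p$ norm of the off-diagonal part by $C(\sqrt{\bar mp}+p)$.

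Now remove the conditioning. Each row count of $X$ is binomial with mean $\lambda$. Each diagonal entry of $G'$ is a sum of $N$ independent terms, each a copy of $\xi^2$ times an independent Bernoulli variable of mean at most $\theta$. By Bernstein's inequality, both kinds of sum deviate from their means by at most $C(\sqrt{\lambda p}+p)$ in $L^p$. A maximum over $n$ rows costs a factor $n^{1/p}\le e$. Hence $\|\bar m\|_{L^p}\le C\lambda$, and
\begin{equation}\label{Lp}
\|G'-\Ex G'\|_{L^p}\le C\sqrt{\lambda p}=C\delta\lambda .
\end{equation}
Two given indices both lie in $S_j$ with probability $\theta\rho$. So $\Ex G=\lambda I$ and $\Ex G_k=\lambda(I-(1-\rho)D_k)$. Markov's inequality at $e^4$ times the bound~\eqref{Lp} leaves a failure probability of at most $(n+1)e^{-4p}\le e^{-2p}$.

\medskip\noindent\emph{Part (b).}
Let $\varepsilon_j$ be independent random signs. The contraction principle~\cite[Theorem~4.12]{LT} states that, for $L$-Lipschitz functions $\varphi_j$ vanishing at $0$ and a bounded set $\mathcal Y\subset\mathbb{R}^N$,
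\[
\Big\|\sup_{y\in\mathcal Y}\Big|\sum_j\varepsilon_j\varphi_j(y_j)\Big|\Big\|_{L^p}\le2L\,\Big\|\sup_{y\in\mathcal Y}\Big|\sum_j\varepsilon_jy_j\Big|\Big\|_{L^p}.
\]
Symmetrize, and apply this conditionally on $X$ with $y_j=(u^Tx_j)^2$. The supremum over $u$ of the centered sum in (b) then has $L^p$ norm at most
\[
4L\Big\|\sum_j\varepsilon_jx_jx_j^T\Big\|_{L^p}
\le4L\Big(2\|G-\lambda I\|_{L^p}+\theta\Big\|\sum_j\varepsilon_j\Big\|_{L^p}\Big)\le CL\delta\lambda .
\]
Here we centered $x_jx_j^T$ at $\theta I$, desymmetrized, and used \eqref{Lp} together with $\theta\sqrt{pN}\le\delta\lambda$. Markov's inequality gives the claim.

\medskip\noindent\emph{Part (c).}
Condition on the supports. Fix $J$ of size $m$ and a unit vector $v\in\mathbb{R}^J$. The coordinates of $X_Jv$ are independent and sub-Gaussian with parameters $C\sigma_i$, where $\sigma_i^2=\sum_{j\in J:\,i\in S_j}v_j^2\le1$ and $\sum_i\sigma_i^2=s$. By Jensen's inequality, $\Ex\exp(c(X_Jv)_i^2)\le2^{\sigma_i^2}$. Thus $\Ex\exp(c\|X_Jv\|_2^2)\le2^s$, and
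\[
\Pr\big(c\|X_Jv\|_2^2>s+2p+3m+m\log(eN/m)\big)\le e^{-2p-3m}(eN/m)^{-m}.
\]
There are at most $(eN/m)^m$ sets of size $m$. For each, $\|X_J\|_2$ is at most twice the maximum of $\|X_Jv\|_2$ over a $1/2$-net with at most $5^m$ points. Since $\sum_{m\ge1}(5/e^3)^m<1/2$, a union bound proves (c). \qed

\section{Proofs of the Propositions}

We keep the normalization $W^*=I$.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
A skew-symmetric $A$ has zero diagonal, so
\[
\|\Pi(AX)\|_F^2=\sum_k\|A_{(k,\cdot)}D_kX\tilde D_k\|_2^2\le\mu^2\|A\|_F^2\le\mu^2\kappa^2\|AX\|_F^2 .
\]
Now let $A$ attain the maximum in~\eqref{defs}. Stationarity gives $\langle\Pi(AX),BX\rangle=\rho_*\langle AX,BX\rangle$ for all skew-symmetric $B$. Equivalently, $2\sk(\Pi(AX)X^T)=\rho_*(AG+GA)$.

Suppose $E=a\epsilon A+O(\epsilon^2)$ for a fixed scalar $a$. For small $\epsilon$ we have $R=0$, so $M=G+a\epsilon\Pi(AX)X^T+O(\epsilon^2)$. By~\eqref{polarF}, $F=O(\epsilon)$, and hence $H=G+O(\epsilon)$. The second identity in~\eqref{ident} becomes
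\[
FG+GF=a\epsilon\rho_*(AG+GA)+O(\epsilon^2).
\]
The map $F\mapsto FG+GF$ is invertible because $G$ is positive definite. So $F=\rho_*a\epsilon A+O(\epsilon^2)$, and induction on $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
It suffices to show that $X$ has rank at most $n-2$. Every rotation of a plane orthogonal to its columns then fixes $X$.

If $s\ge\log n$, then $N\le n/4\le n-2$. Otherwise $\theta\le1/2$ and $\lambda\le\frac14\log n$, so a given row vanishes with probability $(1-\theta)^N\ge e^{-2\lambda}\ge n^{-1/2}$. These events are pairwise negatively correlated, because $\Pr(i,k\notin S_j)\le(1-\theta)^2$. The number of zero rows therefore has mean at least $\sqrt n$ and variance at most its mean. By Chebyshev's inequality, it is at most one with probability at most $4/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
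(a) We have $\|U_\phi-I\|_F^2=4-4\cos\phi$. The matrix $U_{\pi/2}$ is a signed permutation, so left multiplication by it maps runs to runs. If a run from $U_{-\pi/4}$ converges to $I$, its image is a run from $U_{\pi/4}$ that converges to $U_{\pi/2}\ne I$.

(b) The residual $f_t=\|W^tX-Z^{t+1}\|_F$ is nonincreasing, and $\|W^{t+1}X-Z^{t+1}\|_F\le f_t$. Hence $\|(W^{t+1}-W^t)X\|_F\le2f_0$ for all $t$.

The vector $U_\phi x_j$ is $s$-sparse unless $S_j$ contains exactly one of the indices $1,2$. In that case it is supported on $s+1$ coordinates, one of which has magnitude at most $\beta_j$. So for every $\phi$,
\[
f_0^2\le\sum_{j:\,S_j\cap\{1,2\}\ne\emptyset}\beta_j^2 .
\]
Log-concavity of the Gaussian tail gives $\Pr(\beta_j>y)\le\exp(-sy\sqrt{2/\pi})$, so $\Ex\beta_j^2\le\pi/s^2$. By Markov's inequality, the sum is at most $20\pi\lambda/s^2$ with probability at least $9/10$. By Lemma~\ref{lem:conc}(a), $G\succeq\lambda I/2$ with probability at least $7/8$. On both events, $\|W^{t+1}-W^t\|_F\le2\sqrt{40\pi}/s<23/s$.
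\end{proof}

\section{Proof of Remark~\ref{rem}}

Replace $\beta_j$ and $\beta(x)$ by $\gamma$ throughout. Thresholding $x+z$ at $\gamma/2$ misclassifies coordinate $i$ only if $|z_i|\ge\gamma/2$, and the resulting entry of $R$ has magnitude at most $|z_i|$. So \eqref{R} still holds.

The proofs of Theorems~\ref{thm:rand} and~\ref{thm:row} use the law of a support in two ways. The first is through the inclusion probabilities $\theta$ and $\theta\rho$ of one index and of two, which are correct with $\rho=\theta$.

The second is through its size. Put $\bar s=\max_j|S_j|$. Since $N\le n^a$, Chernoff's bound gives $\|\bar s\|_{L^p}\le Cp$ and $\Pr(\bar s>Cp)\le e^{-3p}$. In Lemma~\ref{lem:conc}(a), the conditional bound becomes $C(\sqrt{\bar m(\bar s+p)}+\bar s+p)$, and Cauchy--Schwarz recovers~\eqref{Lp}. In Lemma~\ref{lem:conc}(c), replace $s$ by $\bar s$. In the truncation step of Theorem~\ref{thm:row}(b), use $\Ex2^{|S_j|}\le e^s$. The remaining steps are unchanged. \qed

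\begin{thebibliography}{99}\small

\bibitem{ALPT} R.~Adamczak, A.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23 (2010).

\bibitem{AGMM} S.~Arora, R.~Ge, T.~Ma and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. \emph{COLT}, 2015.

\bibitem{BJS} Y.~Bai, Q.~Jiang and J.~Sun. Subgradient descent learns orthogonal dictionaries. arXiv:1810.10702.

\bibitem{CHZ} T.~T.~Cai, R.~Han and A.~R.~Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. \emph{Electron. J. Probab.} 27 (2022). arXiv:2008.12434.

\bibitem{CMNPT} A.~Christie, M.~Moscoso, A.~Novikov, G.~Papanicolaou and C.~Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.

\bibitem{DGLY} M.~D\'iaz, N.~Garc\'ia Trillos, D.~L\'opez-Casta\~no and C.~Yang. Wasserstein approximation of measures via orthogonal frames: statistical and computational complexities. arXiv:2610.36581.

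\bibitem{Jin} D.~Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Li} R.-C.~Li. New perturbation bounds for the unitary polar factor. \emph{SIAM J. Matrix Anal. Appl.} 16 (1995).

\bibitem{LZFZ} G.~Liang, G.~Zhang, S.~Fattahi and R.~Y.~Zhang. Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816.

\bibitem{RB} S.~Ravishankar and Y.~Bresler. $\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees. arXiv:1501.02859.

\bibitem{RMN} S.~Ravishankar, A.~Ma and D.~Needell. Analysis of fast structured dictionary learning. \emph{Inf. Inference} 9 (2020). arXiv:1805.12529.

\bibitem{RS} S.~Ruetz and K.~Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.

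\bibitem{Sch} K.~Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. arXiv:1503.07027.

\bibitem{SWW} D.~Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. arXiv:1206.5882.

\bibitem{SQW} J.~Sun, Q.~Qu and J.~Wright. Complete dictionary recovery over the sphere I, II. arXiv:1511.03607 and arXiv:1511.04777.

\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).

\bibitem{Wal} I.~Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{ZYLWM} Y.~Zhai, Z.~Yang, Z.~Liao, J.~Wright and Y.~Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. \emph{J. Mach. Learn. Res.} 21 (2020).

\end{thebibliography}

\noindent\small\textbf{Attribution.} The constant $\rho_*$ is the squared cosine of the angle between the orbit $\{WZ^*:W^TW=I\}$ and the space of matrices supported within the support of $Z^*$. That such an angle governs the local rate of alternating projections is classical; see A.~S.~Lewis and J.~Malick, Alternating projections on manifolds, \emph{Math. Oper. Res.} 33 (2008). What Theorem~\ref{thm:det} adds to that principle is an explicit radius within which the supports may be wrong.

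\end{document}
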